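# Learning Deconfounding Scores: A Sharp Sample-Size Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconfounding scores compress covariates without biasing the treatment effect, and they can improve overlap. Their theory has so far treated the outcome and propensity models as known. We determine when they can be learned. With $d$ Gaussian features, a linear outcome, a logistic treatment and $n\sim\delta d$ observations, there is an explicit threshold $\delta^*$. Above it, a polynomial-time procedure returns a single linear feature with confounding bias of order $n^{-1/2}$, although neither model can be estimated consistently. Below it, every learned representation, linear or not, violates ignorability in the worst case unless it keeps order $d$ dimensions or nats of the covariates. We also find the best overlap of a learned score that is valid for all link functions; it is strictly worse than that of the prognostic score. The lower bounds rest on a structure theorem for general monotone links: an ignorable representation of size $k$ determines a subspace of dimension $O(k)$ that contains an approximate linear deconfounding score.

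## 1 INTRODUCTION

Adjusting for many covariates makes unconfoundedness credible but erodes overlap (D'Amour et al., 2021). A common response is to adjust for a compressed representation. Clivio et al. (2026), building on D'Amour and Franks (2021), call a representation a *deconfounding score* when adjusting for it leaves the estimand unchanged. For Gaussian covariates and generalized linear models, they exhibit a hyperbola of linear deconfounding scores joining the prognostic score (Hansen, 2008) to the propensity score (Rosenbaum and Rubin, 1983). They prove that overlap is best at the prognostic end.

That analysis takes both coefficient vectors as given. Its authors leave open the effect of estimating them, and how to learn an overlap-optimal score from a finite sample. These questions matter most when the dimension $d$ is comparable to the sample size $n$, because then neither end of the hyperbola can be estimated consistently. It is unclear whether any learned compression can remove confounding there, and whether nonlinear representations can do better than linear ones.

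We answer these questions for Gaussian covariates with a linear outcome and a logistic treatment. Our contributions are:

- We prove a converse to the hyperbola construction. Any representation of size $k$ that nearly preserves ignorability determines a subspace of dimension $O(k)$ containing a point near the hyperbola. The subspace does not depend on the unknown coefficients (Theorem 3.3).
- We find a threshold $\delta^*$ for $n/d$. **Above it, one learned linear feature preserves ignorability up to $O_P(n^{-1/2})$. Below it, no learned representation of size $o(d)$ preserves ignorability** (Theorem 4.2). The treatment effect is estimable at the root-$n$ rate on both sides, so learning a valid compression is strictly harder than estimating the effect.
- We compute the optimal overlap above the threshold, among all scores of size $o(d)$ that are valid for every link. A linear score attains it.
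- We show that inserting Bayes-optimal coefficient estimates into the hyperbola leaves a nonvanishing bias at every point and every $n/d$. The first score to become learnable is the bisector of the two estimates (Corollary 4.3).

### 1.1 Related Work

**Learning Representations for Adjustment.** Dimension reduction methods estimate a summary that is sufficient for the outcome, the treatment or both (Luo et al., 2017; Christgau et al., 2024; Choi et al., 2026). Their guarantees for the causal effect require the estimated summary to converge to a sufficient one. Neural methods penalize imbalance (Shalit et al., 2017), and Melnychuk et al. (2024) bound the confounding that a given representation induces. Our scores converge to no sufficient summary, and our lower bounds apply to every training method.

**Causal Inference without Consistent Nuisance Estimates.** Celentano and Wainwright (2023) and Chen et al. (2024) estimate means under missingness and treatment effects when $n\asymp d$ and the covariates are Gaussian. We use the moment method of the latter for a few scalar parameters. These works estimate a number and do not ask whether a valid adjustment variable can be learned.

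**Tools.** Equation (4) below is the usual replica-symmetric equation for Bayes-optimal estimation (Aubin et al., 2018; Barbier et al., 2019; see Barbier et al., 2020, for log-concave measures). We claim no novelty for it, and include a leave-one-out proof for our model. The greedy step in Theorem 3.3 is an entropy increment argument as in Tao (2006). Whether two variables can be made independent by conditioning on a processed version of a third is the question behind the intrinsic information of Maurer and Wolf (1999). Lemmas A.1 and A.2, which settle the versions needed here, are new to our knowledge.

## 2 PRELIMINARIES

Let $X\in\mathbb R^d$ be covariates, $T$ a binary treatment and $Y=Y(T)$ the outcome, with integrable potential outcomes. Write $\pi_1=P(T=1)$ and $e(Z)=P(T=1\mid Z)$. The target is $\tau=\mathbb E[Y(1)-Y(0)\mid T=1]$.

A *representation* $\phi$ is a measurable function of $X$ and of independent noise, with values in a standard Borel space. Its adjusted estimand and its overlap divergence (Clivio et al., 2026) are

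$$\tau_\phi=\mathbb E\big[Y-\mathbb E[Y\mid\phi,T=0]\;\big|\;T=1\big],\qquad \mathcal O(\phi)=\frac{1-\pi_1}{\pi_1^2}\,\mathbb E\left[\frac{e(\phi)^2}{1-e(\phi)}\right].$$

**Assumption 2.1** (Gaussian design). $X\sim\mathcal N(0,I_d)$. For $\Theta=(\alpha,\beta)\in\mathbb R^{d\times2}$ and $U=(A,B)'=\Theta'X$,

$$Y(0)=m(A)+\sigma\varepsilon,\qquad e(X)=h(B).$$

Here $\sigma>0$, $\varepsilon\sim\mathcal N(0,1)$ is independent of $(X,T)$, $m$ is continuous and injective, and $h:\mathbb R\to(0,1)$ is continuous and strictly increasing.

**Assumption 2.2** (Linear outcome, logistic treatment). $m(a)=a_0+a$ and $h(b)=\operatorname{logit}^{-1}(b_0+b)$.

These are the control outcome and treatment models simulated by Clivio et al. (2026). As in their theory, $Y(1)$ is not modeled. We do not normalize $\alpha$ and $\beta$.

Throughout, $\Sigma$ is a fixed positive definite $2\times2$ matrix, the limit of $\Theta'\Theta$. We take $\Sigma_{12}>0$. The negative case follows by a change of sign, and when $\Sigma_{12}=0$ there is no confounding in the limit. We write $\Pi_V$ for the orthogonal projection onto $V$, $\preceq$ for the semidefinite order, and $I(\cdot\,;\cdot)$ for mutual information in nats.

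## 3 IGNORABLE REPRESENTATIONS AND LINEAR SCORES

### 3.1 Confounding and Size

There are three nested notions of validity. A representation is a *deconfounding score* if $\tau_\phi=\tau$. It is *ignorable* if $Y(0)\perp T\mid\phi$. It is *link-free* if $A\perp B\mid\phi$, which makes it ignorable for every $m$ and $h$. All scores on the hyperbola of Clivio et al. (2026) are link-free. We measure departures from the last two notions by

$$\Delta(\phi)=\sup_{|f|\le1}\mathbb E\big|\operatorname{Cov}(f(Y(0)),T\mid\phi)\big|,\qquad \Delta^+(\phi)=\sup_{f,g}\mathbb E\big|\operatorname{Cov}(f(A),g(B)\mid\phi)\big|.$$

The second supremum is over 1-Lipschitz functions bounded by 1.

Call $\phi$ *linear* if it is a linear function of $X$ and of independent Gaussian noise. For linear representations the three notions coincide (all proofs are in Appendix A).

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, let $\phi$ be linear and $\zeta=\operatorname{Cov}(A,B\mid\phi)$. Then $\Delta^+(\phi)\le|\zeta|$, $\Delta(\phi)\le|\zeta|/(4\sigma)$, and $\tau_\phi-\tau=\lambda\zeta/\pi_1$ for some $\lambda\in[\mathbb Eh'(B),1]$.*

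Output dimension alone does not measure compression, since one real number can encode $X$. We say that $\phi$ has *size at most $k$* if it comes with a subspace $V_0$ such that

$$\dim V_0+I(\phi;X\mid\Pi_{V_0}X)\le k.$$

This covers every function of $k$ linear features, such as a network of any depth whose first layer has width $k$. It also covers every map with at most $e^k$ values, such as a network of any width with a quantized bottleneck.

### 3.2 Linear Scores: An Ellipse and a Hyperbola

For $\|\gamma\|\le1$, let $\phi_\gamma=\gamma'X+\sqrt{1-\|\gamma\|^2}\,\xi$, with $\xi$ an independent standard normal. The noise plays the role of the orthogonal component in Clivio et al. (2026). With $v=\Theta'\gamma$,

$$\zeta(\gamma):=\operatorname{Cov}(A,B\mid\phi_\gamma)=\alpha'\beta-v_1v_2.$$

When $\Theta'\Theta=\Sigma$, deconfounding scores thus correspond to the hyperbola $v_1v_2=\Sigma_{12}$. Their overlap has the form $\mathcal O(\phi_\gamma)=\omega(v_2^2)$. The function $\omega$ is strictly increasing where finite, by Jensen's inequality, because lowering $v_2^2$ amounts to adding noise. The prognostic score has $v_2^2=\Sigma_{12}^2/\Sigma_{11}$.

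Restricting $\gamma$ to a subspace restricts $v$ to an ellipse. For $Q\succeq0$, put

$$\mathcal E(Q)=\{v\in\mathbb R^2:vv'\preceq Q\},\qquad \Psi(Q)=\tfrac12\Big(Q_{12}+\sqrt{Q_{11}Q_{22}}\Big).$$

**Lemma 3.2.**

1. *$\{\Theta'\gamma:\gamma\in V,\ \|\gamma\|\le1\}=\mathcal E(\Theta'\Pi_V\Theta)$.*
2. *On $\mathcal E(Q)$, the product $v_1v_2$ has range $[Q_{12}-\Psi(Q),\Psi(Q)]$.*
3. *For $r>0$, we have $\Psi(Q)\ge r$ if and only if some $0\preceq S\preceq Q$ has $S_{12}=r$. For such $S$, the vector $(S_{11},S_{12})'/\sqrt{S_{11}}$ lies in $\mathcal E(Q)$.*
4. *If $Q\succ0$ and $\Psi(Q)\ge\Sigma_{12}$, the least value of $v_2^2$ on $\mathcal E(Q)\cap\{v_1v_2=\Sigma_{12}\}$ is the smaller root $x(Q)$ of*

$$Q_{11}x^2-(\det Q+2\Sigma_{12}Q_{12})\,x+Q_{22}\Sigma_{12}^2=0.\tag{1}$$

### 3.3 Nonlinear Case: Ignorable Representations Yield Linear Scores

Our first theorem shows that the same geometry governs arbitrary representations.

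**Theorem 3.3.** *Under Assumption 2.1, for every $\eta>0$ there is $\epsilon\in(0,1)$, depending only on $(\eta,\Sigma,m,h,\sigma)$, with the following property. In any dimension, each representation $\phi$ of size at most $k$ determines a subspace $V$ with $\dim V\le2k/\epsilon$ such that, for all $\Theta$ with $\|\Theta'\Theta-\Sigma\|\le\epsilon$:*

1. *If $\Delta(\phi)\le\epsilon$, some $\gamma\in V$ with $\|\gamma\|\le1$ has $|\zeta(\gamma)|\le\eta$.*
2. *Suppose also that $1/(1-h(b))\le Ce^{C|b|}$ for some $C$. If $\Delta^+(\phi)\le\epsilon$, some $\gamma\in V$ with $\|\gamma\|\le1$ has both $|\zeta(\gamma)|\le\eta$ and $\mathcal O(\phi_\gamma)\le\mathcal O(\phi)+\eta$.*

The subspace $V$ is built from $\phi$ alone. Whoever has learned $\phi$ has therefore learned $V$. Item 1 asks for ignorability under just one treatment link, which is much less than independence of $A$ and $B$.

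## 4 LEARNING DECONFOUNDING SCORES

From now on Assumptions 2.1 and 2.2 hold with fixed $(a_0,b_0,\sigma)$. A sequence of distributions is *admissible* if $\Theta'\Theta\to\Sigma$ as $d\to\infty$. Unless stated otherwise, $n/d\to\delta\in(0,\infty)$. A *learner* maps $n$ i.i.d. observations to a representation $\hat\phi$. We evaluate $\hat\phi$ on a fresh observation, holding the training data fixed.

### 4.1 The Threshold

Let $R=(T,(1-T)Y)$, let $p(r\mid u)$ be its density given $U=u$, and let $\ell=\log p$. For $0\preceq Q\preceq\Sigma$, consider the *planar model*

$$Z\sim\mathcal N(0,Q),\qquad U\mid Z\sim\mathcal N(Z,\Sigma-Q),\qquad R\mid U,Z\sim p(\cdot\mid U).\tag{2}$$

Here $Z$ stands for the part of the two indices that has been learned. The average Fisher information of $R$ about $Z$ is the $2\times2$ matrix

$$J(Q)=\mathbb E[GG'],\qquad G=\mathbb E[\nabla_u\ell(R\mid U)\mid R,Z].\tag{3}$$

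By the *Gaussian prior* we mean that the rows of $\Theta$ are i.i.d. $\mathcal N(0,\Sigma/d)$.

**Lemma 4.1.** *For each $\delta>0$, the equation*

$$(\Sigma-Q)^{-1}=\Sigma^{-1}+\delta J(Q)\tag{4}$$

*has a unique solution $Q_\delta$ with $0\preceq Q_\delta\prec\Sigma$. It increases continuously and strictly from $0$ to $\Sigma$, and $(Q_\delta)_{12}<\Sigma_{12}$. Under the Gaussian prior, the posterior mean $\bar\Theta$ given $(X_i,R_i)_{i\le n}$ satisfies $\bar\Theta'\bar\Theta\to Q_\delta$ and $\Theta'\bar\Theta\to Q_\delta$ in probability.*

Since $\Psi(0)=0<\Sigma_{12}<\Psi(\Sigma)$, there is a unique $\delta^*\in(0,\infty)$ with $\Psi(Q_{\delta^*})=\Sigma_{12}$. At this value the growing ellipse $\mathcal E(Q_\delta)$ first touches the hyperbola. Equivalently (Appendix A.4), with $J=J(Q_{\delta^*})$,

$$\delta^*=\frac{2\,\Sigma_{12}}{\det\Sigma\,\big(J_{12}+\sqrt{J_{11}J_{22}}\big)}.\tag{5}$$

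Let $\rho$ be the correlation of $A$ and $B$. For fixed $\Sigma_{11}$ and $\Sigma_{22}$, the threshold is of order $\rho/(1-\rho^2)$ uniformly on $(0,1)$. For small $\rho$ it is below 1, so fewer observations than covariates can suffice.

### 4.2 A Learner That Attains the Threshold

Split the sample into parts of sizes $n_1$ and $n_2$. Put $\mu_1=\mathbb E[XT]$ and $\mu_2=\mathbb E[X(1-T)Y]$. Appendix A.5.2 shows that $\Theta=(\mu_1,\mu_2)L$ for a $2\times2$ matrix $L$.

1. On the first part, estimate $(a_0,b_0,\sigma)$, $\Theta'\Theta$ and $L$ by the moment estimators of Appendix A.5.2. Call the last two estimates $\hat\Sigma$ and $\hat L$.
2. On the first part, compute the posterior mean $\hat\Theta=(\hat\alpha,\hat\beta)$ under the Gaussian prior, with these estimates plugged in. Let $W$ be an orthonormal basis of its column span.
3. On the second part, compute sample means $\hat\mu_1,\hat\mu_2$ and set $\hat M=W'(\hat\mu_1,\hat\mu_2)\hat L$.
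4. Minimize $|(\hat M'w)_2|$ over $\|w\|\le1$ subject to $(\hat M'w)_1(\hat M'w)_2=\hat\Sigma_{12}$. Return $\hat\gamma=Ww$.

If a step is undefined, return any unit vector. The minimizer lies on the unit circle, so the score is simply $\hat\gamma'X$. Step 2 needs accuracy only $o_P(1)$. Langevin sampling achieves this in polynomial time, since the posterior is smooth and strongly log-concave (Dalalyan, 2017).

**Theorem 4.2.**

1. *Let $\delta<\delta^*$. There is $c>0$ such that every learner of size at most $cd$, even one that knows $(\Sigma,a_0,b_0,\sigma)$, satisfies*
$$P\big(\Delta(\hat\phi)\ge c\ \text{ and }\ \Delta^+(\hat\phi)\ge c\big)\to1$$
*along some admissible sequence. If $\hat\phi$ is linear, then also $P(|\tau_{\hat\phi}-\tau|\ge c)\to1$.*

2. *Let $\delta>\delta^*$, $n_1/d\to\delta_1\in(\delta^*,\delta]$ and $n_2\to\infty$. Along every admissible sequence, $\hat\phi=\hat\gamma'X$ satisfies*
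$$|\tau_{\hat\phi}-\tau|+\Delta(\hat\phi)+\Delta^+(\hat\phi)=O_P(n_2^{-1/2}),\qquad \mathcal O(\hat\phi)\xrightarrow{P}\omega\big(x(Q_{\delta_1})\big).$$

3. *Let $\delta>\delta^*$. Suppose that a learner has size $o(d)$ and that $\Delta^+(\hat\phi)\to0$ in probability along every admissible sequence. Then, along some admissible sequence,*
$$\mathcal O(\hat\phi)\ge\omega\big(x(Q_\delta)\big)-o_P(1).$$

The size needed for ignorability therefore drops from order $d$ to 1 at $\delta^*$. The order $d$ is tight, since $X$ itself has size $d$.

Taking $n_2$ to be a small fixed fraction of $n$ gives root-$n$ bias. Taking $n_2=o(n)$ attains the bound in Item 3. By Lemma 3.1, that bound also covers every linear learner of size $o(d)$ whose bias vanishes.

On $\mathcal E(Q_\delta)$ we have $v_1^2\le(Q_\delta)_{11}<\Sigma_{11}$, so $x(Q_\delta)>\Sigma_{12}^2/\Sigma_{11}$. Hence *the best learnable link-free score lies strictly inside the hyperbola segment, and reaches the prognostic end only as $n/d\to\infty$.*

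### 4.3 Consequences for Other Learners

Clivio et al. (2026) insert estimated coefficients into the hyperbola. The next result shows that this leaves a bias even with the Bayes-optimal estimates of Step 2.

**Corollary 4.3.** *Compute $\hat\Theta$ with $n_1=n$, for any $\delta>0$. Along every admissible sequence, uniformly over $\gamma\in\operatorname{Span}(\hat\alpha,\hat\beta)$ with $\|\gamma\|\le1$ and $(\hat\alpha'\gamma)(\hat\beta'\gamma)=\hat\alpha'\hat\beta$,*

$$\zeta(\gamma)\xrightarrow{P}\Sigma_{12}-(Q_\delta)_{12}>0.$$

*The covariance $\operatorname{Cov}(A,B\mid\hat\alpha'X,\hat\beta'X)$ has the same limit. For the unit vector $\gamma$ bisecting $\hat\alpha$ and $\hat\beta$, we have $\zeta(\gamma)\xrightarrow{P}\Sigma_{12}-\Psi(Q_\delta)$.*

Above the threshold, adjusting for both estimated scores is thus biased, while adjusting for a suitable combination of them is not. At the threshold that combination is the bisector. This is consistent with the good performance of equiangular scores in the simulations of Clivio et al. (2026).

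The reduction to linear scores uses no prior. It applies equally to learners that exploit sparsity or other structure.

**Corollary 4.4.** *Assume only $d=o(n^2)$, and let $\eta,\epsilon$ be as in Theorem 3.3. Using $o(n)$ further observations, any learner of size $o(n)$ can be converted into a linear score $\phi_{\hat\gamma}$ with*

$$P\big(\Delta(\hat\phi)\le\epsilon\ \text{ and }\ |\zeta(\hat\gamma)|>2\eta\big)\to0$$

*along every admissible sequence.*

Finally, a nonlinear representation may satisfy $\tau_\phi=\tau$ without being ignorable, because biases can cancel across its values. This weaker goal also has a sharp threshold at order $d$. Let $\mathcal B(Q)$ be the infimum of $\tau_\psi-\tau$ over randomized functions $\psi$ of $Z$ in the planar model (2). Put $\delta^\circ=\inf\{\delta:\mathcal B(Q_\delta)\le0\}$.

**Proposition 4.5.** *We have $0<\delta^\circ\le\delta^*$. If $\delta<\delta^\circ$, there is $c>0$ such that every learner of size at most $cd$ has $P(\tau_{\hat\phi}-\tau\ge c)\to1$ along some admissible sequence. If $\delta>\delta^\circ$, some learner of size 2 that knows $(\Sigma,a_0,b_0,\sigma)$ has $\tau_{\hat\phi}-\tau\to0$ in probability along every admissible sequence.*

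## 5 CONCLUSION

Deconfounding scores can be learned at sample sizes where prognostic and propensity scores cannot. Learning either classical score means recovering a direction in $\mathbb R^d$, whereas reaching the hyperbola means satisfying one equation. For ignorability, nonlinear representations do not lower the sample size required.

Several limitations remain. The covariates are Gaussian with known covariance. The constant $\epsilon$ in Theorem 3.3 comes from compactness and is not explicit, so neither is the constant $c$ in Theorem 4.2. The overlap bound concerns link-free scores, and a nonlinear score tuned to a single link may do better. We also do not know whether $\delta^\circ<\delta^*$ always holds. Multi-index models, and the exact size needed below the threshold, are natural next questions.

## A PROOFS

### A.1 Proof of Lemma 3.1

Given $X$, the variables $Y(0)$, $T$ and $\phi$ are independent. Hence, for any representation,

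$$\operatorname{Cov}(f(Y(0)),T\mid\phi)=\operatorname{Cov}(F(A),h(B)\mid\phi),\qquad F(a)=\mathbb Ef(m(a)+\sigma\varepsilon).\tag{6}$$

Given $\phi$, the treated and control means of $Y(0)$ differ by $\operatorname{Cov}(Y(0),T\mid\phi)/\{e(\phi)(1-e(\phi))\}$. Averaging over the treated gives, under Assumption 2.2,

$$\tau_\phi-\tau=\frac1{\pi_1}\,\mathbb E\left[\frac{\operatorname{Cov}(A,h(B)\mid\phi)}{1-e(\phi)}\right].\tag{7}$$

If $\phi$ is linear, then $(A,B)$ is Gaussian given $\phi$. The Gaussian covariance identity gives $|\operatorname{Cov}(f(A),g(B)\mid\phi)|\le|\zeta|\operatorname{Lip}(f)\operatorname{Lip}(g)$. Since $\operatorname{Lip}(F)\le1/\sigma$ for $|f|\le1$, and $\operatorname{Lip}(h)=1/4$, the first two claims follow.

By Stein's lemma, the numerator in (7) is $\zeta\,\mathbb E[h'(B)\mid\phi]$. The last claim follows from $0<h'\le1-h$. ∎

### A.2 Proof of Lemma 3.2

A vector $v$ lies in the image of the unit ball under a matrix $M$ if and only if $|a'v|\le\|M'a\|$ for all $a$, that is, $vv'\preceq MM'$. This proves Item 1. It also shows that $\mathcal E(Q)$ is the image of the unit disc under $Q^{1/2}$.

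Let $a,b$ be the columns of $Q^{1/2}$. For $v=Q^{1/2}w$ we have $v_1v_2=\frac12w'(ab'+ba')w$. This quadratic form has eigenvalues $\frac12(a'b\pm\|a\|\|b\|)$, which proves Item 2. When $Q\succ0$, the top eigenvector bisects $a$ and $b$. Item 2 also shows that $\Psi$ is monotone for $\preceq$, and strictly monotone for $\prec$.

For Item 3, if $\Psi(Q)\ge r$, take $S=vv'$ with $v\in\mathcal E(Q)$ and $v_1v_2=r$. Conversely, given $S$, the stated vector has $v_1v_2=r$, and $vv'\preceq S$ because $\det S\ge0$.

For Item 4, substitute $v_1=\Sigma_{12}/v_2$ into $v'Q^{-1}v\le1$. The result says that the left side of (1) is nonpositive at $x=v_2^2$. Some $x>0$ satisfies this, and the roots have positive product, so both roots are positive. ∎

### A.3 Proof of Theorem 3.3

**Sketch of the Proof.** We choose $V$ so that $\phi$ says almost nothing about any two directions outside $V$. Given $\phi$, the vector $U$ is then close to an arbitrary planar vector plus independent Gaussian noise. Two lemmas describe when such a sum can be unconfounded.

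#### A.3.1 Two Planar Lemmas

Fix $0\preceq Q\preceq\Sigma$, and put $\Gamma=\Sigma-Q$ and $c=\Gamma_{12}$. Let $\nu$ be a probability measure on $\mathbb R^2$ such that

$$\int\exp\big(\tfrac12z'(Q+tI)^{-1}z\big)\,\nu(dz)<\infty\quad\text{for all }t>0.\tag{8}$$

By Young's inequality, (8) implies

$$\log\int e^{\theta'z}\,\nu(dz)\le C_t+\tfrac12\theta'(Q+tI)\theta\quad\text{for all }\theta.\tag{9}$$

In both lemmas, $(A,B)'=Z+N$ with $Z\sim\nu$ and an independent $N\sim\mathcal N(0,\Gamma)$.

**Lemma A.1.** *If $\mathbb E[h(B)\mid A]$ equals a constant $e$, then $\Psi(Q)\ge\Sigma_{12}$.*

*Proof.* Suppose not. Then $c>\Psi(Q)-Q_{12}\ge0$. Choose $t>0$ so small that $\tilde Q=Q+tI$ satisfies $c_0:=\Psi(\tilde Q)-\tilde Q_{12}<c$. Write $q(z)=z'\tilde Q^{-1}z$. Lemma 3.2 and homogeneity give $-z_1z_2\le c_0q(z)$ for all $z$.

Let $\tilde h(x)=\mathbb Eh(x+N_2)$ and $M(u)=\int e^{uz_1}d\nu$. Tilting $N$ by $e^{uN_1}$ shifts $N_2$ by $cu$. Hence the identity $\mathbb E[e^{uA}(h(B)-e)]=0$ becomes

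$$\int e^{uz_1}\big(\tilde h(z_2+cu)-e\big)\,d\nu=0.$$

The function $\tilde h$ is strictly increasing and $e=\int\tilde h(z_2)\,d\nu$. So $p_0:=\tilde h(x_0)-e>0$ for some $x_0$. Put $S_u=\{z:z_2<x_0-cu\}$. Then $\tilde h(z_2+cu)-e\ge p_0-(1+p_0)1_{S_u}(z)$, and therefore

$$M(u)\le\frac{1+p_0}{p_0}\int_{S_u}e^{uz_1}\,d\nu.\tag{10}$$

Fix $c_1\in(c_0,c)$. For large $u$, every $z\in S_u$ has $-z_2\ge c_1u$. It follows that on $S_u$,

$$uz_1\le\frac{c_0}{c_1}q(z),\qquad q(z)\ge\frac{z_2^2}{\tilde Q_{22}}\ge\frac{c_1^2u^2}{\tilde Q_{22}}.$$

Thus $uz_1/2\le q(z)/2-\kappa u^2$ on $S_u$, for a constant $\kappa>0$. By (8),

$$\int_{S_u}e^{uz_1/2}\,d\nu\le Ce^{-\kappa u^2}.$$

For $s>0$, write $u=\frac{2s}{1+2s}\cdot\frac u2+\frac1{1+2s}\cdot(1+s)u$. Hölder's inequality in (10) gives, as $u\to\infty$,

$$(1+2s)\log M(u)\le O(1)-2s\kappa u^2+\log M((1+s)u).$$

The number $\Lambda=\limsup_{u\to\infty}u^{-2}\log M(u)$ is nonnegative by Jensen's inequality and finite by (9). We obtain $(1+2s)\Lambda\le-2s\kappa+(1+s)^2\Lambda$, that is, $2\kappa\le s\Lambda$. Letting $s\to0$ gives a contradiction. ∎

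Say that a random variable has a *Gaussian factor of variance $a$* if its law is the convolution of $\mathcal N(0,a)$ with a probability measure. When $\Psi(Q)\ge\Sigma_{12}$, let $v^*$ be the point of $\mathcal E(Q)\cap\{v_1v_2=\Sigma_{12}\}$ with the largest first coordinate.

**Lemma A.2.** *If $A$ and $B$ are independent, then $\Psi(Q)\ge\Sigma_{12}$, and $A$ has a Gaussian factor of variance $\Sigma_{11}-(v_1^*)^2$.*

*Proof.* The first claim follows from Lemma A.1. Let $M$ be the joint moment generating function of $Z$, and $M_1,M_2$ the marginal ones. Independence of $A$ and $B$ means that

$$M(s,t)=M_1(s)M_2(t)e^{-cst}.\tag{11}$$

Let $a$ be the largest variance of a Gaussian factor of $Z_1$. It is at most $\operatorname{Var}Z_1$, and it is attained by Lévy's continuity theorem. Let $b=\limsup_{|t|\to\infty}2t^{-2}\log M_2(t)$, which is finite and nonnegative. We claim that

$$0\preceq D:=\begin{pmatrix}a&-c\\-c&b\end{pmatrix}\preceq Q.\tag{12}$$

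Fix $b'>b$, so that $\int M_2(t)e^{-b't^2/2}dt<\infty$. We may then tilt $\nu$ by the weight $\int e^{tz_2-b't^2/2}dt$. By Tonelli's theorem, the moment generating function of $Z_1+cZ_2/b'$ under the tilted law is proportional to

$$\int M(s,t+cs/b')\,e^{-b't^2/2}\,dt=M_1(s)\,e^{-c^2s^2/(2b')}\int M_2(t)\,e^{-b't^2/2}\,dt.$$

The equality uses (11) and a shift of $t$. So $M_1(s)e^{-c^2s^2/(2b')}$ is a moment generating function, which gives $a\ge c^2/b'$. Letting $b'\downarrow b$ yields $ab\ge c^2$. This is the first inequality in (12).

Next, Jensen's inequality gives $\log M_1(s)\ge as^2/2+s\,\mathbb EZ_1$. Take $t_j$ along which the limit superior defining $b$ is attained. Fix $x\in\mathbb R$, evaluate (9) and (11) at $(xt_j,t_j)$, and divide by $t_j^2$. Let $j\to\infty$, and then let the parameter $t$ of (9) tend to zero. We get

$$ax^2-2cx+b\le Q_{11}x^2+2Q_{12}x+Q_{22}\quad\text{for all }x.$$

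This is the second inequality in (12).

The matrix $S=Q-D$ thus satisfies $0\preceq S\preceq Q$ and $S_{12}=\Sigma_{12}$. Item 3 of Lemma 3.2 gives $S_{11}\le(v_1^*)^2$. Finally, $A=Z_1+N_1$ has a Gaussian factor of variance

$$a+\Gamma_{11}=\Sigma_{11}-S_{11}\ge\Sigma_{11}-(v_1^*)^2.\qquad∎$$

#### A.3.2 Construction of the Subspace

Fix $\epsilon\in(0,1)$ and an enumeration of the rational $d\times2$ matrices. Start from $V=V_0$. While some rational $M$ has $I(\phi;M'X\mid\Pi_VX)>\epsilon$, add the columns of the first such $M$ to $V$.

By the chain rule, these increments sum to at most $k-\dim V_0$. The process therefore stops with $\dim V\le2k/\epsilon$. Call the result $V_\epsilon(\phi)$. The fixed enumeration makes it a measurable function of the data when $\phi$ is learned.

Since $\Pi_VX$ and $\Pi_{V^\perp}X$ are independent,

$$I(\phi;M'X\mid\Pi_VX)=I\big((\phi,\Pi_VX);\,M'\Pi_{V^\perp}X\big).$$

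Mutual information is lower semicontinuous under weak convergence. So the stopping condition extends from rational to real matrices:

$$I\big((\phi,\Pi_VX);\,\Theta'\Pi_{V^\perp}X\big)\le\epsilon\quad\text{for every }\Theta.\tag{13}$$

#### A.3.3 Passage to the Plane

Take any sequences $\epsilon_j\to0$, $\phi_j$ and $\Theta_j$ with $\Theta_j'\Theta_j\to\Sigma$, in arbitrary dimensions. Put

$$V_j=V_{\epsilon_j}(\phi_j),\qquad Z_j=\Theta_j'\Pi_{V_j}X,\qquad N_j=U_j-Z_j,\qquad Q_j=\Theta_j'\Pi_{V_j}\Theta_j.$$

Let $\nu_j$ be the conditional law of $Z_j$ given $\phi_j$. The mean measures $\mathcal N(0,Q_j)$ are tight, so the random measures $\nu_j$ are tight. Along a subsequence, $Q_j\to Q$ and $\nu_j$ converges in distribution to a random measure $\nu$ with mean $\mathcal N(0,Q)$. The integral in (8) has finite expectation, so $\nu$ satisfies (8) almost surely.

Put $\bar\nu=\nu*\mathcal N(0,\Gamma)$, with $\Gamma=\Sigma-Q$. We claim that, jointly for any finite family of bounded continuous functions $F$,

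$$\mathbb E[F(U_j)\mid\phi_j]\ \Longrightarrow\ \bar\nu(F).\tag{14}$$

Let $F_j(z)=\mathbb EF(z+N_j)$ and $F_\infty=F*\mathcal N(0,\Gamma)$. By (13) and Pinsker's inequality,

$$\mathbb E\big|\mathbb E[F(U_j)\mid\phi_j]-\nu_j(F_j)\big|\le\|F\|_\infty\sqrt{2\epsilon_j}.$$

Also $F_j\to F_\infty$ boundedly and locally uniformly, so $\mathbb E|\nu_j(F_j-F_\infty)|\le\mathbb E|F_j-F_\infty|(Z_j)\to0$. Since $\nu_j(F_\infty)\Rightarrow\nu(F_\infty)=\bar\nu(F)$, this proves (14).

#### A.3.4 Conclusion

Suppose that the theorem fails for some $\eta$. Then one of its items fails along a sequence as in A.3.3.

**If Item 1 Fails.** We have $\Delta(\phi_j)\to0$. Apply (6) and (14) with $f(y)=\cos uy$ and $f(y)=\sin uy$, for rational $u$. Almost surely, $\operatorname{Cov}_{\bar\nu}(e^{ium(A)},h(B))=0$ for all rational $u$, and hence for all real $u$. By uniqueness of Fourier transforms and injectivity of $m$, the function $\mathbb E_{\bar\nu}[h(B)\mid A]$ is constant.

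Lemma A.1 gives $\Psi(Q)\ge\Sigma_{12}$. Write $v^*=Q^{1/2}w$ with $\|w\|\le1$. By Lemma 3.2, $Q_j^{1/2}w=\Theta_j'\gamma_j$ for some $\gamma_j$ in the unit ball of $V_j$. Then $\Theta_j'\gamma_j\to v^*$, so $\zeta(\gamma_j)\to0$. This is a contradiction.

**If Item 2 Fails.** We have $\Delta^+(\phi_j)\to0$. Apply (14) to rescaled sines and cosines with rational frequencies. Almost surely, $A$ and $B$ are independent under $\bar\nu$. So Lemma A.2 applies, and we choose $\gamma_j$ as above.

Let $a^*=\Sigma_{11}-(v_1^*)^2$. Given $\nu$, draw $B$ from its marginal under $\bar\nu$. Independently draw $\tilde A$ from the marginal of $A$ with its $\mathcal N(0,a^*)$ factor removed. The mean of $\bar\nu$ is $\mathcal N(0,\Sigma)$, so

$$\mathbb Ee^{i(s\tilde A+tB)}=\exp\big(\tfrac12a^*s^2-\tfrac12(s,t)\Sigma(s,t)'\big).$$

Thus $\tilde A/v_1^*$ is a standard normal, jointly Gaussian with $B$, and its covariance with $B$ is $v_2^*$.

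Let $e_\nu=\mathbb E_{\bar\nu}h(B)$. Conditional independence gives $\mathbb E[h(B)\mid\tilde A]=\mathbb E[e_\nu\mid\tilde A]$. The function $t^2/(1-t)$ is nonnegative and convex. By (14), Fatou's lemma and Jensen's inequality,

$$\liminf_j\mathcal O(\phi_j)\ge\frac{1-\pi_1}{\pi_1^2}\,\mathbb E\left[\frac{e_\nu^2}{1-e_\nu}\right]\ge\omega\big((v_2^*)^2\big),$$

where $\pi_1$ takes its limiting value.

For any representation, $1/(1-e(\phi))\le\mathbb E[Ce^{C|B|}\mid\phi]$ by Jensen's inequality. This gives uniform integrability, so $\mathcal O(\phi_\gamma)$ is a finite continuous function of $(\|\beta\|,\beta'\gamma)$. Hence $\mathcal O(\phi_{\gamma_j})\to\omega((v_2^*)^2)$, while $\zeta(\gamma_j)\to0$. This is again a contradiction. ∎

### A.4 Proof of Lemma 4.1 and of Equation (5)

The function $p(r\mid u)$ is positive and log-concave in $u$, with bounded derivatives of all orders. Its score is

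$$\nabla\ell(R\mid u)=\big((1-T)(Y-a_0-u_1)/\sigma^2,\ \ T-h(u_2)\big)'.\tag{15}$$

We use two standard inequalities for a smooth density $\pi$ with $-\nabla^2\log\pi\succeq\lambda I$. The first is the Poincaré inequality. The second combines the logarithmic Sobolev and Talagrand inequalities (Bakry et al., 2014, Chapters 4, 5 and 9). For any smooth positive density $\tilde\pi$,

$$\operatorname{Var}_\pi f\le\lambda^{-1}\mathbb E_\pi\|\nabla f\|^2,\tag{16}$$

$$\|\operatorname{mean}(\tilde\pi)-\operatorname{mean}(\pi)\|\le\lambda^{-1}\big(\mathbb E_{\tilde\pi}\|\nabla\log(\tilde\pi/\pi)\|^2\big)^{1/2}.\tag{17}$$

Under the Gaussian prior, the posterior satisfies both with $\lambda=d/\|\Sigma\|$.

#### A.4.1 The Fixed Point

Let $\Gamma=\Sigma-Q$ and $p_\Gamma(r\mid\cdot)=p(r\mid\cdot)*\mathcal N(0,\Gamma)$. Then $G=\nabla\log p_\Gamma(R\mid Z)$. Put $H=-\nabla^2\log p_\Gamma(R\mid Z)$, so that $\mathbb EH=J(Q)$.

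**Continuity and Positivity.** The variable $G$ is a continuous function of $(R,Z,\Gamma)$, and $\mathbb E\|G\|^4\le\mathbb E\|\nabla\ell\|^4$. So $J$ is continuous, jointly in $Q$ and $\Sigma$.

Suppose that $a'G=0$ almost surely at $Q=0$. On $T=1$ we have $G_1=0<G_2$, so $a_2=0$. On $T=0$, the variable $-G_1$ is the logarithmic derivative of a density in $y$, so it is not identically zero. Thus $a_1=0$, and $J(0)\succ0$. This argument allows singular $\Sigma$.

**Monotonicity.** Let $Q_t$ be a continuously differentiable increasing path. Realize the planar models jointly, with $Z_t$ a Gaussian process with independent increments and covariance $Q_t$. Then

$$G_t=\mathbb E[\nabla\ell(R\mid U)\mid R,(Z_s)_{s\le t}]$$

is a continuous square-integrable martingale. Given $R$, it is a smooth function of $(t,Z_t)$, and the path of $Z$ has a law absolutely continuous with respect to its unconditional law. By Itô's formula, the quadratic variation of $G_t$ is $\int H_t\dot Q_tH_t\,dt$. Hence

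$$\frac{d}{dt}J(Q_t)=\mathbb E[H_t\dot Q_tH_t].\tag{18}$$

In particular, $J$ is monotone for $\preceq$.

**Uniqueness.** Convolution preserves log-concavity (Prékopa, 1973), so $H\succeq0$. For $\Gamma\succ0$ we also have $H=\Gamma^{-1}-\Gamma^{-1}\operatorname{Cov}(U\mid R,Z)\Gamma^{-1}\preceq\Gamma^{-1}$. Together these give $H\Gamma H\preceq H$.

For $K\succeq0$, put $\mathcal J(K)=J(\Sigma-(\Sigma^{-1}+K)^{-1})$. Equation (4) reads $K=\delta\mathcal J(K)$. A solution exists by Brouwer's theorem on $\{0\preceq K\preceq\delta J(\Sigma)\}$. Every solution satisfies

$$\delta J(0)\preceq K\preceq\delta J(\Sigma).\tag{19}$$

Fix $K\succ0$ and $t_1>1$. Along $\Gamma_t=(\Sigma^{-1}+tK)^{-1}$, for $1\le t\le t_1$, we have $t\dot Q_t=\Gamma_t(tK)\Gamma_t\preceq\theta\,\Gamma_t$ for some $\theta<1$. Then (18) gives $t\frac d{dt}\mathcal J(tK)\preceq\theta\mathcal J(tK)$. So $\mathcal J(t_1K)\preceq t_1^\theta\mathcal J(K)$.

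Now let $K$ and $\tilde K$ be solutions at $\delta$ and $\tilde\delta\le\delta$. Let $t_1$ be the least number with $\tilde K\preceq t_1K$. If $t_1>1$, then $\tilde K\preceq\delta\mathcal J(t_1K)\preceq t_1^\theta K$, which contradicts minimality. Hence $\tilde K\preceq K$, and then $\tilde K=\tilde\delta\mathcal J(\tilde K)\preceq(\tilde\delta/\delta)K$.

This proves uniqueness and strict monotonicity. Continuity follows from uniqueness and (19). The limits $0$ and $\Sigma$ also follow from (19).

**The Off-Diagonal Entry.** The density $p(r\mid u)$ is a function of $u_1$ times a function of $u_2$. If $\Gamma_{12}=0$, the same is true of $p_\Gamma$, so $H$ and $J$ are diagonal. Then (4) makes $\Sigma$ diagonal, which it is not. Since $\Gamma_{12}\to\Sigma_{12}>0$ as $\delta\to0$, we have $\Gamma_{12}>0$ for all $\delta$.

**Equation (5).** By Item 3 of Lemma 3.2, $\Psi(Q_\delta)\ge\Sigma_{12}$ holds if and only if some diagonal $D$ satisfies $\Sigma-Q_\delta\preceq D\preceq\Sigma$. After inversion this reads

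$$0\preceq D^{-1}-\Sigma^{-1}\preceq\delta J(Q_\delta).$$

By the same item, it is equivalent to $\delta\,\Psi(J(Q_\delta))\ge\Sigma_{12}/\det\Sigma$. This proves (5).

Finally, $J(0)\preceq J(Q_\delta)\preceq J(\Sigma)=\operatorname{diag}((1-\pi_1)/\sigma^2,\mathbb Eh'(B))$. The matrix $J(0)$ is continuous and positive definite for $\rho\in[0,1]$. So $\delta^*$ is of order $\rho/(1-\rho^2)$.

#### A.4.2 The Posterior Mean

Write $\langle\cdot\rangle$ for posterior expectation and $Q_n=\bar\Theta'\bar\Theta$. Let $\theta,\tilde\theta$ be independent posterior draws, and put $\Xi=\theta-\bar\Theta$ and $\tilde\Xi=\tilde\theta-\bar\Theta$. By (16), both $\bar\Theta'\Xi$ and $\Xi'\tilde\Xi$ tend to zero in $L^2$. Jointly with the data, $\theta$ has the same law as $\Theta$, and $\Theta'\Theta\to\Sigma$ in $L^2$. Therefore, in $L^2$,

$$\Theta'\bar\Theta-Q_n\to0,\qquad \Xi'\Xi-(\Sigma-Q_n)\to0,\qquad \Xi'\tilde\Xi\to0.\tag{20}$$

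Take a subsequence along which $Q_n$ converges in distribution to a possibly random $Q$. By (20), $0\preceq Q\preceq\Sigma$. It suffices to show that $Q$ solves (4) almost surely.

**Leaving One Observation Out.** A superscript $-$ denotes the posterior without observation $n$. By (17),

$$\mathbb E\|\bar\Theta-\bar\Theta^-\|_F^2\le Cd^{-2}\,\mathbb E\big[\|X_n\|^2\|\nabla\ell(R_n\mid U_n)\|^2\big]=O(1/d).$$

So $Q_n-Q_n^-\to0$ in probability.

Let $\lambda_n$ be the law of $U_n$ given $X_n$ and the first $n-1$ observations. It is the law of $\theta'X_n$ under $\langle\cdot\rangle^-$. Given those $n-1$ observations, its mean is $\mathcal N(0,Q_n^-)$. For $s\in\mathbb R^2$, put $\chi=\exp(-s'(\Sigma-Q_n^-)s/2)$. With $\Xi,\tilde\Xi$ now centered at $\bar\Theta^-$, integration over $X_n$ gives

$$\mathbb E_{X_n}\big|\langle e^{is'\Xi'X_n}\rangle^--\chi\big|^2=\langle e^{-\|(\Xi-\tilde\Xi)s\|^2/2}\rangle^--2\chi\langle e^{-\|\Xi s\|^2/2}\rangle^-+\chi^2.$$

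This tends to zero in probability by (20). The $\lambda_n$ are tight. Hence $(Q_n^-,\lambda_n)\Rightarrow(Q,\mathcal N(Z,\Sigma-Q))$, where $Z\mid Q\sim\mathcal N(0,Q)$.

Put $g_i=\langle\nabla\ell(R_i\mid\theta'X_i)\rangle$. By Bayes' rule,

$$g_n=\frac{\lambda_n(\nabla p(R_n\mid\cdot))}{\lambda_n(p(R_n\mid\cdot))},$$

which is continuous in $(\lambda_n,R_n)$. Since $U_n$ is drawn from $\lambda_n$ and $R_n$ from $p(\cdot\mid U_n)$, we get $(Q_n,U_n,g_n)\Rightarrow(Q,U,G)$. Given $Q$, the limit follows (2) and (3).

**The Equation.** The gradient of the log posterior has posterior mean zero, so $d\,\bar\Theta\Sigma^{-1}=\sum_iX_ig_i'$. Multiply on the left by $f(Q_n)\Theta'/d$, with $f$ bounded and continuous. By exchangeability,

$$\mathbb E[f(Q_n)\Theta'\bar\Theta]\,\Sigma^{-1}=\frac nd\,\mathbb E[f(Q_n)U_ng_n'].$$

Both integrands are bounded in $L^2$, so we may pass to the limit. Given $Q$, Gaussian integration by parts gives $\mathbb E[U\mid R,Z]=Z+(\Sigma-Q)G$, and $\mathbb E[G\mid Z]=0$. Hence $\mathbb E[UG'\mid Q]=(\Sigma-Q)J(Q)$.

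As $f$ is arbitrary, $Q\Sigma^{-1}=\delta(\Sigma-Q)J(Q)$ almost surely. This says $(\Sigma-Q)(\Sigma^{-1}+\delta J(Q))=I$, which is (4). ∎

### A.5 Proof of Theorem 4.2

#### A.5.1 Proof of Items 1 and 3

Draw $\Theta$ from the Gaussian prior and set $Y(1)=0$. The data are then $(X_i,R_i)_{i\le n}$. The set $\mathcal T_d=\{\Theta:\|\Theta'\Theta-\Sigma\|\le d^{-1/4}\}$ has prior probability tending to one. By averaging, events whose probability tends to one under the prior also have probability tending to one along some admissible sequence. So it suffices to work under the prior.

**Learned Subspaces.** We claim that for every $t>0$ there is $\kappa_t>0$ such that every data-dependent subspace with $\dim V\le\kappa_td$ satisfies

$$P\big(\Theta'\Pi_V\Theta\preceq Q_\delta+tI\big)\to1.\tag{21}$$

Let $r=\|\Pi_V(\Theta-\bar\Theta)\|_F$. By (16), its posterior second moment is at most $2\|\Sigma\|\kappa_t$, and its posterior variance is at most $\|\Sigma\|/d$. So $r\le\sqrt{2\|\Sigma\|\kappa_t}+o_P(1)$. Moreover,

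$$\Theta'\Pi_V\Theta\preceq\bar\Theta'\bar\Theta+(2\|\bar\Theta\|r+r^2)I.$$

Lemma 4.1 now gives (21) for small $\kappa_t$.

**Item 1.** Since $\delta<\delta^*$, we can choose $t>0$ with $\eta:=\frac12\{\Sigma_{12}-\Psi(Q_\delta+tI)\}>0$. Take $\epsilon$ from Theorem 3.3. If $\hat\phi$ has size at most $\epsilon\kappa_td/2$, then $V=V_\epsilon(\hat\phi)$ has dimension at most $\kappa_td$.

By (21) and Lemma 3.2, with probability tending to one, every $\gamma$ in the unit ball of $V$ satisfies

$$\zeta(\gamma)\ge\alpha'\beta-\Psi(Q_\delta+tI)>\eta.$$

Theorem 3.3 then forces $\Delta(\hat\phi)>\epsilon$ and $\Delta^+(\hat\phi)>\epsilon$. For linear $\hat\phi$, Lemma 3.1 turns this into a lower bound on $|\tau_{\hat\phi}-\tau|$.

**Item 3.** The hypothesis makes $\Delta^+(\hat\phi)\to0$ in probability uniformly on $\mathcal T_d$, and hence under the prior. Fix $\eta>0$. By Theorem 3.3 and (21), with probability tending to one there is $\gamma$ with

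$$\Theta'\gamma\in\mathcal E(Q_\delta+\eta I),\qquad|\zeta(\gamma)|\le\eta,\qquad\mathcal O(\phi_\gamma)\le\mathcal O(\hat\phi)+\eta.$$

As $\eta\to0$ and $\Theta'\Theta\to\Sigma$, every limit point $v$ of such vectors $\Theta'\gamma$ lies in $\mathcal E(Q_\delta)$ and on the hyperbola. So $v_2^2\ge x(Q_\delta)$ by Lemma 3.2. The continuity of $\mathcal O(\phi_\gamma)$ shown in A.3.4 finishes the proof. ∎

#### A.5.2 The Moment Estimators

We follow the method of Chen et al. (2024). Let $Y^0=(1-T)Y$. Consider the six scalars $\mathbb ET$, $\mathbb EY^0$, $\mathbb E(Y^0)^2$ and $\mu_i'\mu_j$ for $1\le i\le j\le2$.

Estimate the first three by sample means and the others by U-statistics. For example, $\mu_1'\mu_2$ is estimated by the average of $T_iY_j^0X_i'X_j$ over $i\ne j$. Each kernel has second moment $O(d)$, and its first-order projections have variance $O(1)$. So all errors are $O_P(n_1^{-1/2}+\sqrt d/n_1)$.

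We now recover the parameters from these scalars. Put $s=\|\beta\|$ and $B_0=B/s$.

First, $\mu_1=\mathbb E[B_0h(B)]\,\beta/s$. So $(\mathbb ET,\|\mu_1\|)$ is the gradient of $(b_0,s)\mapsto\mathbb E\log(1+e^{b_0+sB_0})$. This function has positive definite Hessian, so its gradient has a smooth inverse. This determines $(b_0,s)$.

Second, $\mathbb E[Y(0)\mid B_0]=a_0+(\alpha'\beta/s)B_0$, which gives

$$\begin{pmatrix}\mathbb EY^0\\\mu_1'\mu_2/\|\mu_1\|\end{pmatrix}=\mathbb E\left[(1-h(B))\begin{pmatrix}1&B_0\\B_0&B_0^2\end{pmatrix}\right]\begin{pmatrix}a_0\\\alpha'\beta/s\end{pmatrix}.$$

The matrix is positive definite, so this determines $a_0$ and $\alpha'\beta$.

Third, Stein's lemma gives

$$\mu_1=\mathbb E[h'(B)]\,\beta,\qquad\mu_2=(1-\pi_1)\alpha-\mathbb E[h'(B)(a_0+A)]\,\beta.$$

The coefficients depend only on quantities already determined. This yields $L$, and then $\Theta'\Theta$. Finally, $\mathbb E(Y^0)^2=\mathbb E[(1-h(B))(a_0+A)^2]+(1-\pi_1)\sigma^2$ determines $\sigma$.

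All these maps are smooth near the limiting values. The plug-in estimators therefore have error $O_P(n_1^{-1/2}+\sqrt d/n_1)$, and they are invariant under rotations of $X$. The same rate holds for $\mathbb E[Y(0)\mid T=1]=a_0+\alpha'\beta\,\mathbb Eh'(B)/\pi_1$. So $\tau$ is root-$n$ estimable for every $\delta>0$ when $Y(1)$ has bounded variance.

#### A.5.3 Proof of Item 2

**Step 2 Attains the Bayes Limit.** We first show that for any $\delta_1>0$, along every admissible sequence,

$$\hat\Theta'\hat\Theta\xrightarrow{P}Q_{\delta_1},\qquad\Theta'\hat\Theta\xrightarrow{P}Q_{\delta_1}.\tag{22}$$

By rotation equivariance, the law of these matrices depends on $\Theta$ only through $\Sigma_d=\Theta'\Theta$. We may therefore draw $\Theta^\circ$ from the Gaussian prior and set

$$\Theta=\Theta^\circ(\Theta^{\circ\prime}\Theta^\circ)^{-1/2}\Sigma_d^{1/2}.$$

Then $\mathbb E\|\Theta-\Theta^\circ\|_F^2\to0$. Generate one data set from each matrix, using the same $X_i$, the same $\varepsilon_i$, and the same uniform variables to assign treatment. Then $P(T_i\ne T_i^\circ)\to0$ and $\mathbb E\|U_i-U_i^\circ\|^2\to0$.

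Let $\pi$ be the plug-in posterior of Step 2. Let $\tilde\pi$ be the exact posterior for the data from $\Theta^\circ$, with mean $\bar\Theta^\circ$ and expectation $\langle\cdot\rangle$. Let $D_i$ be the difference between the two versions of the score (15) at $u=\theta'X_i$, and let $\mathbf X$ be the design matrix. By (17),

$$\|\hat\Theta-\bar\Theta^\circ\|_F\le\|\hat\Sigma\|\left(\|\hat\Sigma^{-1}-\Sigma^{-1}\|\,\langle\|\theta\|_F^2\rangle^{1/2}+\frac{\|\mathbf X\|}{d}\Big\langle\sum_{i\le n_1}\|D_i\|^2\Big\rangle^{1/2}\right).$$

Let $r_n=o_P(1)$ be the estimation error in $(a_0,b_0,\sigma)$. When $r_n$ is small, (15) gives

$$\|D_i\|\le C\big(1_{\{T_i\ne T_i^\circ\}}+r_n\big)\big(1+|Y_i^\circ(0)|+\|\theta'X_i\|\big)+C\|U_i-U_i^\circ\|.$$

We have $\mathbb E\langle\|\theta'X_i\|^4\rangle=\mathbb E\|U_i^\circ\|^4=O(1)$. The Cauchy–Schwarz inequality then gives $\langle\sum_i\|D_i\|^2\rangle=o_P(d)$. Since $\|\mathbf X\|=O_P(\sqrt d)$, we conclude that $\|\hat\Theta-\bar\Theta^\circ\|_F\to0$ in probability. Lemma 4.1 now yields (22).

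**Steps 3 and 4.** Put $M=W'\Theta$. By (22),

$$M'M=\Theta'\hat\Theta(\hat\Theta'\hat\Theta)^{-1}\hat\Theta'\Theta\xrightarrow{P}Q_{\delta_1}.$$

The basis $W$ is independent of the second part of the sample and has two columns. Together with A.5.2, this gives $\hat M-M=O_P(n_2^{-1/2})$.

Since $\Psi(Q_{\delta_1})>\Sigma_{12}$, Step 4 is feasible with probability tending to one. Its constraint gives

$$\zeta(\hat\gamma)=(\alpha'\beta-\hat\Sigma_{12})+(\hat M'w)_1(\hat M'w)_2-(M'w)_1(M'w)_2=O_P(n_2^{-1/2}).$$

Lemma 3.1 yields the three rates.

By Lemma 3.2, $(\hat M'w)_2^2$ is the smaller root of (1) with $(\hat M'\hat M,\hat\Sigma_{12})$ in place of $(Q,\Sigma_{12})$. Hence $(\beta'\hat\gamma)^2\to x(Q_{\delta_1})$ in probability, and the overlap converges by continuity. ∎

### A.6 Proofs of Corollaries 4.3 and 4.4

**Corollary 4.3.** By (22), $(\Theta-\hat\Theta)'\gamma\to0$ in probability, uniformly over the unit ball of $\operatorname{Span}(\hat\alpha,\hat\beta)$. On that ball,

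$$\zeta(\gamma)=\Sigma_{12}-(\hat\alpha'\gamma)(\hat\beta'\gamma)+o_P(1).$$

On the plug-in hyperbola, the product equals $\hat\alpha'\hat\beta$, which tends to $(Q_\delta)_{12}$. At the bisector it equals $\Psi(\hat\Theta'\hat\Theta)$, which tends to $\Psi(Q_\delta)$. Adjusting for both estimated scores leaves the covariance $\alpha'\beta-(M'M)_{12}$, which tends to $\Sigma_{12}-(Q_\delta)_{12}$. This limit is positive by Lemma 4.1. ∎

**Corollary 4.4.** Let $k=o(n)$ bound the size, and choose $n_2=o(n)$ with $(k+1)/n_2\to0$. Run Step 1 on the original sample. Run Step 3 on $n_2$ new observations, with $W$ a basis of $V_\epsilon(\hat\phi)$. Then

$$\hat M-W'\Theta=O_P\Big(\sqrt{k/n_2}+n^{-1/2}+\sqrt d/n\Big)=o_P(1).$$

So $\zeta$ is estimated consistently, uniformly over the unit ball of $V_\epsilon(\hat\phi)$. Let $\hat\gamma$ minimize the estimate of $|\zeta|$ on that ball, and apply Item 1 of Theorem 3.3. ∎

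### A.7 Proof of Proposition 4.5

If $Q\preceq\tilde Q$, the variable $Z$ for $Q$ can be simulated from the one for $\tilde Q$. So $\mathcal B$ is non-increasing.

**Bounds on $\delta^\circ$.** At $\delta^*$ a linear score has zero bias, so $\delta^\circ\le\delta^*$. A constant representation has a bias $b_*>0$, by Lemma 3.1.

For any $\psi$, the difference $\tau_\psi-\tau-b_*$ is minus the covariance, among controls, of $A$ and the treated-to-control density ratio of $\psi$. That ratio has variance $\mathcal O(\psi)-1\le\mathcal O(Z)-1=\omega(Q_{22})-1$, which tends to zero with $Q$. So $\mathcal B(Q)\to b_*$ as $Q\to0$, and $\delta^\circ>0$.

**Below $\delta^\circ$.** Consider sequences as in A.3.3. By truncation, (14) extends to $F(u)=u_1$ and $F(u)=u_1h(u_2)$. The integrand in (7) is bounded in $L^2$, because $1/(1-e(\phi))\le\mathbb E[1+e^{b_0+B}\mid\phi]$. Hence $\tau_{\phi_j}-\tau$ converges to the bias of $\psi=\nu$ in the planar model, where $Z$ is drawn from $\nu$. This bias is at least $\mathcal B(Q)$.

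Arguing by contradiction as in A.3.4, there is $\epsilon>0$ with the following property. If $\|\Theta'\Theta-\Sigma\|\le\epsilon$, and $V=V_\epsilon(\phi)$ satisfies $\Theta'\Pi_V\Theta\preceq Q_\delta+\epsilon I$, then $\tau_\phi-\tau\ge\mathcal B(Q_\delta)/2>0$. The claim follows from (21), as in A.5.1.

**Above $\delta^\circ$.** The same compactness argument shows that the infimum $\mathcal B(Q_\delta)\le0$ is attained. Choose between a minimizer and a constant representation by an independent coin whose value is reported. For a suitable coin, the resulting $\psi$ has zero bias in the planar model.

Set $\hat\phi=\psi(\hat\Theta'X)$ with $n_1=n$. This representation has size 2. Given the training data, $(\hat\Theta'X,U)$ is Gaussian. By (22), its covariance converges to the positive definite covariance of $(Z,U)$. The likelihood ratio between the two laws therefore tends to one in every $L^p$ with $p<\infty$. By (7) and the moment bound above, $\tau_{\hat\phi}-\tau\to0$ in probability. ∎
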